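# A short proof of global convergence and linear time complexity for proximal coordinate descent with ℓ₁ damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Pan, Lin, Hou and Zhang on Damping Proximal Coordinate Descent (DPCD) states that the iterates converge from any initial solution, and that an $\epsilon$-stationary solution is found in $O(\#\mathrm{nz}/\epsilon^2)$ time. We give a short proof that compares each coordinate step with two other steps. It treats smooth and discontinuous regularizers together, without subdifferentials, subsequences or case distinctions. We assume a loss with a Lipschitz derivative, a lower semicontinuous decomposable regularizer and an objective bounded below, and we count a scalar minimization as one operation. The damping is $\epsilon/2$ times the absolute value of the step. This update is our reconstruction of DPCD from its verbal description, and the proof also covers several variants of it.

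**Keywords:** Non-convex regularization; Coordinate descent; Dry friction; Global convergence

## 1. Introduction

Sparse models are often trained with regularizers that are neither convex nor smooth, e.g., MCP and the $\ell_0$-norm. Pan et al. [1] introduced DPCD to meet three requirements for such problems:

1. The regularizer may be highly non-convex, or even discontinuous.
2. The whole sequence of iterates converges, wherever it starts.
3. For a fixed precision, the running time is proportional to the size of the data.

In this paper, we derive all three from one elementary lemma. Given samples $x_1,\dots,x_n\in\mathbb R^p$ with labels $y_1,\dots,y_n$, the problem is to minimize

$$
\mathcal F(\theta)=\mathcal L(\theta)+\sum_{i=1}^p r(|\theta_i|),\qquad
\mathcal L(\theta)=\frac1n\sum_{j=1}^n l(x_j^T\theta,y_j). \tag{1}
$$

We make two assumptions.

* **(A1)** Each $l(\cdot,y_j)$ has a $\beta$-Lipschitz derivative, where $\beta>0$.
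* **(A2)** The function $r:[0,\infty)\to\mathbb R$ is lower semicontinuous, and $\mathcal F$ is bounded below.

They hold for the squared, squared hinge, logistic and sigmoid losses, combined with any of the $\ell_0$, $\ell_q$, SCAD, MCP, LSP and Capped-$\ell_1$ regularizers. We write $\#\mathrm{nz}$ for the number of non-zero entries $x_{ji}$. We suppose that no sample or feature is identically zero; otherwise, $\#\mathrm{nz}$ should be replaced by $\#\mathrm{nz}+n+p$.

Two lines of earlier work are relevant: undamped proximal methods and methods with dry friction.

For undamped methods, the standard convergence proof [2,3,4] combines sufficient decrease, a bound on a subgradient, a continuity condition and the Kurdyka–Łojasiewicz inequality. It gives an exactly stationary limit, but it needs that inequality and a cluster point, and (A1)–(A2) guarantee neither. Cai et al. [5] give non-asymptotic stationarity bounds for cyclic block methods.

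Dry friction methods [6,7,8,9] penalize the norm of each step. The length of the path is then bounded in terms of the decrease of the objective. This idea is already present in the principles of Ekeland [10] and Caristi [11], and we use it unchanged. The closest analysis known to us outside [1] is that of Wu et al. [8], who treat an inertial full-gradient method with $\ell_1$ friction, $\ell_0$-type penalties and box constraints. They identify the limit through the subdifferential of the penalty, normal cones, upper semicontinuity of $\partial|\cdot|$ and a case analysis along subsequences [8, Theorem 4.2].

Our simplification is in the stationarity argument. In place of a first-order optimality condition, we use an inequality of Ekeland's type between function values, Eq. (8) below. It bounds the stationarity error of every iterate, and it passes directly to the limit. Thus it does the work of the subgradient bound, the continuity condition and the closedness of the subdifferential. It starts from the familiar device of testing a proximal step against another point, which is used in [2,3] to prove convergence of function values.

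In the following theorem, $\Delta=\mathcal F(\theta^{(0)})-\inf\mathcal F$. The damping weight $\tau$, the largest curvature parameter $\mu$ and the cost model are specified in Section 2.

**Theorem 1.** *Assume (A1) and (A2). For every $\tau>0$ and every initial solution, the iterates of DPCD, as defined by Eq. (3), converge. Given $\epsilon>0$, let $\tau=\epsilon/2$. If $\mathcal F$ is differentiable, DPCD returns $\hat\theta$ with $\|\nabla\mathcal F(\hat\theta)\|_\infty<\epsilon$ within $1+8\mu\Delta/\epsilon^2$ iterations. Each iteration takes $O(\#\mathrm{nz})$ operations, a scalar minimization being counted as one.*

This is the $O(\#\mathrm{nz}/\epsilon^2)$ bound of [1, Theorem 1] with an explicit iteration count. Theorem 2 gives the same count without differentiability. There is no hidden factor of $n$ or $p$. For example, consider logistic regression with $|x_{ji}|\le1$, $r\ge r(0)=0$ and $\theta^{(0)}=0$. We can take $\mu=1/4$, and $\Delta\le\log 2$, so at most $1+(2\log2)/\epsilon^2$ iterations are needed.

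**Relation to the original.** The text of [1] available to us ends at its Eq. (4). It describes cyclic updates with a quadratic approximation of the loss and a damping penalization, but stops before the formula for that penalization, the formal assumptions and the proofs. Eq. (3) and (A1)–(A2) are therefore our reconstruction. We could not compare our proof with theirs, and we claim no priority for any step that the two share. Section 4 extends the proof to other dampings, and shows that global convergence forces a fixed damping to dominate a multiple of $|t|$ near zero.

## 2. Algorithm

Fix a damping weight $\tau>0$ and curvature parameters

$$
\mu_i\ge\beta\xi_i,\qquad\text{where }\ \xi_i=\frac1n\sum_{j=1}^n x_{ji}^2,
$$

and let $\mu=\max_i\mu_i$. Iteration $k$ visits $i=1,\dots,p$ in turn. When it reaches coordinate $i$, the current point is

$$
z^{(k,i)}=(\theta^{(k)}_1,\dots,\theta^{(k)}_{i-1},\theta^{(k-1)}_i,\dots,\theta^{(k-1)}_p)^T.
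$$

In particular, $z^{(k,1)}=\theta^{(k-1)}$ and $z^{(k,p+1)}=\theta^{(k)}$. Suppressing the index $k$, put $g_i=\nabla_i\mathcal L(z^{(k,i)})$ and

$$
Q_i(t)=g_it+\frac{\mu_i}{2}t^2+r(|\theta_i^{(k-1)}+t|)+\tau|t|. \tag{2}
$$

The update, with ties broken arbitrarily, is

$$
\theta_i^{(k)}=\theta_i^{(k-1)}+\delta_i,\qquad \delta_i\in\arg\min_{t\in\mathbb R}Q_i(t). \tag{3}
$$

Let $s_k=\|\theta^{(k)}-\theta^{(k-1)}\|_1$. When a precision $\epsilon$ is requested, the output $\hat\theta$ is the first iterate $\theta^{(k)}$ with $s_k<\epsilon/(4\mu)$.

### 2.1. The quadratic approximation

We use the usual smoothness estimates. By (A1) and the Cauchy–Schwarz inequality,

$$
|\nabla_i\mathcal L(\theta+v)-\nabla_i\mathcal L(\theta)|
\le\sum_{m=1}^p\frac\beta n\sum_{j=1}^n|x_{ji}x_{jm}|\,|v_m|
\le\sum_{m=1}^p\sqrt{\mu_i\mu_m}\,|v_m|
\le\mu\|v\|_1. \tag{4}
$$

Integration along the segment from $\theta$ to $\theta+v$ gives

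$$
|\mathcal L(\theta+v)-\mathcal L(\theta)-\nabla\mathcal L(\theta)^Tv|
\le\frac12\Big(\sum_{i=1}^p\sqrt{\mu_i}\,|v_i|\Big)^2\le\frac\mu2\|v\|_1^2. \tag{5}
$$

For $v=te_i$, where $e_i$ is the $i$-th unit vector, the middle term is $\mu_it^2/2$. Hence

$$
\mathcal F(z^{(k,i)}+te_i)-\mathcal F(z^{(k,i)})+\tau|t|\le Q_i(t)-Q_i(0). \tag{6}
$$

By (A2) and Eq. (6), $Q_i$ is lower semicontinuous and tends to $+\infty$ as $|t|\to\infty$. So the minimizer in Eq. (3) exists.

### 2.2. Cost of an iteration

We count an arithmetic operation, an evaluation of $l'$ and a scalar minimization in Eq. (3) as one operation each. For $\ell_0$, SCAD, MCP and Capped-$\ell_1$, the function $Q_i$ is piecewise quadratic with a bounded number of pieces, so it suffices to compare its breakpoints and vertices. For an arbitrary $r$, the scalar minimization is an oracle.

Store the data by features and maintain the products $u_j=x_j^Tz$ at the current point $z$. The two computations

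$$
g_i=\frac1n\sum_{j:\,x_{ji}\ne0}l'(u_j,y_j)\,x_{ji},\qquad u_j\leftarrow u_j+\delta_ix_{ji}
$$

involve only the non-zero entries of feature $i$. Therefore an iteration, including the computation of $s_k$, takes $O(\#\mathrm{nz})$ operations. So does the initial computation of the $u_j$ and $\xi_i$.

## 3. Global convergence and computational complexity

We measure stationarity by the slope of De Giorgi et al. [12], taken in the $\ell_1$-norm:

$$
S(\theta)=\limsup_{w\to\theta}\frac{\max\{\mathcal F(\theta)-\mathcal F(w),\,0\}}{\|w-\theta\|_1}.
$$

If $\mathcal F$ is differentiable at $\theta$, then $S(\theta)=\|\nabla\mathcal F(\theta)\|_\infty$, since the $\ell_\infty$-norm is dual to the $\ell_1$-norm. In general, the lower directional derivative of $\mathcal F$ at $\theta$ in any direction $v$ is at least $-S(\theta)\|v\|_1$. Thus Theorem 1 follows from Section 2.2 and the next theorem.

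**Theorem 2.** *Assume (A1) and (A2), and let $\theta^{(k)}$ be generated by Eq. (3) from any initial solution.*

1. *For every $\tau>0$, the iterates converge to a point $\theta^*$ with $S(\theta^*)\le\tau$.*
2. *For $\tau=\epsilon/2$, the output $\hat\theta$ is reached within $1+8\mu\Delta/\epsilon^2$ iterations and satisfies $S(\hat\theta)<\epsilon$.*

The proof rests on the following lemma. It says that a long iteration lowers the objective substantially, while a short one ends at a nearly stationary point.

**Lemma 1.** *Under (A1) and (A2), for all $k\ge1$ and $w\in\mathbb R^p$,*

$$
\tau s_k\le\mathcal F(\theta^{(k-1)})-\mathcal F(\theta^{(k)}), \tag{7}
$$

$$
\mathcal F(\theta^{(k)})\le\mathcal F(w)+(\tau+2\mu s_k)\|w-\theta^{(k)}\|_1+\mu\|w-\theta^{(k)}\|_1^2. \tag{8}
$$

**Proof.** First compare the step with staying in place. Since $Q_i(\delta_i)\le Q_i(0)$, Eq. (6) gives $\tau|\delta_i|\le\mathcal F(z^{(k,i)})-\mathcal F(z^{(k,i+1)})$. Summing over $i$ proves Eq. (7).

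Next compare it with moving to $w_i$. Let $v=w-\theta^{(k)}$. From $Q_i(\delta_i)\le Q_i(\delta_i+v_i)$ and $|\delta_i+v_i|-|\delta_i|\le|v_i|$, we get

$$
r(|\theta_i^{(k)}|)\le r(|w_i|)+(g_i+\mu_i\delta_i)v_i+\tau|v_i|+\frac\mu2v_i^2,\qquad i=1,\dots,p.
$$

By Eq. (5),

$$
\mathcal L(\theta^{(k)})\le\mathcal L(w)-\nabla\mathcal L(\theta^{(k)})^Tv+\frac\mu2\|v\|_1^2.
$$

Add these $p+1$ inequalities. The quadratic terms total at most $\mu\|v\|_1^2$. By Eq. (4), the coefficient of $v_i$ satisfies

$$
|g_i-\nabla_i\mathcal L(\theta^{(k)})+\mu_i\delta_i|
\le\mu\|z^{(k,i)}-\theta^{(k)}\|_1+\mu|\delta_i|\le2\mu s_k.
$$

This proves Eq. (8). ∎

**Proof of Theorem 2.** Summing Eq. (7) gives $\sum_ks_k\le\Delta/\tau$. Hence $s_k\to0$, and the iterates form a Cauchy sequence with a limit $\theta^*$. Fix $w$ and let $k\to\infty$ in Eq. (8). Since $\mathcal F$ is lower semicontinuous,

$$
\mathcal F(\theta^*)\le\mathcal F(w)+\tau\|w-\theta^*\|_1+\mu\|w-\theta^*\|_1^2.
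$$

Therefore $S(\theta^*)\le\tau$.

For $\tau=\epsilon/2$, we have $\sum_ks_k\le2\Delta/\epsilon$, so at most $8\mu\Delta/\epsilon^2$ iterations have $s_k\ge\epsilon/(4\mu)$. At each of the remaining iterations, Eq. (8) gives $S(\theta^{(k)})\le\tau+2\mu s_k<\epsilon$. ∎

## 4. Discussion

The proofs of Theorems 1 and 2 are complete and do not depend on this section.

### 4.1. Stationarity in terms of subgradients

Eq. (8) also gives stationarity for the limiting subdifferential $\partial$. Suppose that $f$ is lower semicontinuous and finite, $h$ is convex and finite, and $\theta$ minimizes $f+h$. Then $0\in\partial f(\theta)+\partial h(\theta)$ [13, Theorem 10.1 and Exercise 10.10]. Take $f=\mathcal F$, and let $h(w)$ be the sum of the last two terms of Eq. (8). It follows that $\partial\mathcal F(\theta^{(k)})$ contains a vector of $\ell_\infty$-norm at most $\tau+2\mu s_k$. The same argument at $\theta^*$ gives the bound $\tau$.

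### 4.2. Other forms of the update

The order of the coordinates may change between iterations, and each update may use its own curvature in $[\beta\xi_i,\mu]$. An additional quadratic proximal term is absorbed into the curvature.

Each update may also replace $\tau|t|$ by its own damping $d(t)$, provided that, for a fixed $C\ge1$,

$$
d(0)=0,\qquad d(t)\ge\tau|t|,\qquad |d(t)-d(t')|\le C\tau|t-t'|.
$$

The first two conditions give Eqs. (6) and (7). The third replaces the triangle inequality, and gives Eq. (8) with $C\tau$ in place of $\tau$. So the iterates converge, and the choice $\tau=\epsilon/(2C)$ yields $S(\hat\theta)<\epsilon$ within $1+8C\mu\Delta/\epsilon^2$ iterations.

### 4.3. Which dampings give global convergence

**Proposition 1.** *Replace $\tau|t|$ in Eq. (2) by a fixed lower semicontinuous function $d:\mathbb R\to[0,\infty)$ with $d(0)=0$, and take $\mu_i>\beta\xi_i$. The iterates converge for all problems satisfying (A1)–(A2) and all initial solutions if and only if $\liminf_{t\to0}d(t)/|t|>0$.*

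**Proof.** If the lower limit is positive, there is $\tau>0$ such that $d(t)+(\mu_i-\beta\xi_i)t^2/2\ge\tau|t|$ for all $t$ and $i$. Eq. (5), applied with $\beta\xi_i$ in place of $\mu_i$, then gives Eq. (6). Eq. (7) and convergence follow as before.

Otherwise, by symmetry, we may suppose that $\liminf_{t\downarrow0}d(t)/t=0$. Take $n=p=1$, $r=0$ and $\mathcal F(\theta)=\log(1+e^{-\theta})$. Suppose that $\theta^{(k)}\to\theta^*$. Then, as $k\to\infty$, we have $\delta_1\to0$ and $g_1\to\mathcal F'(\theta^*)<0$. For each fixed $t$, we have $g_1\delta_1\le Q_1(\delta_1)\le Q_1(t)$. In the limit,

$$
0\le\mathcal F'(\theta^*)\,t+\frac{\mu_1}{2}t^2+d(t).
$$

Dividing by $t>0$ and taking the lower limit as $t\downarrow0$ gives $\mathcal F'(\theta^*)\ge0$, a contradiction. ∎

The same example explains why $\tau$ depends on $\epsilon$. Its derivative is continuous and never zero, so $|\mathcal F'|$ is bounded away from zero along any convergent sequence. Hence no algorithm can both converge and reach every precision in a single run on this problem.

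## 5. Conclusion

Under (A1) and (A2), the guarantees of DPCD in the form of Eq. (3) follow from two comparisons. Comparing a step with no step bounds the length of the path. Comparing it with an arbitrary step bounds the stationarity error by $\tau+2\mu s_k$. Together they give global convergence and, with $\tau=\epsilon/2$ and unit-cost scalar minimization, the running time $O(\#\mathrm{nz}\,(1+\mu\Delta/\epsilon^2))$.
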